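# Identifiable Contrastive Learning without the Expressivity Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Tri-factor contrastive learning (triCL) compares two samples through $f(x)^\top Sf(x')$, where $S$ is a learned diagonal matrix. Zhang, Wang and Wang proved that its optimal features are unique up to sign. Their theorem assumes that the augmentation graph has distinct leading singular values and that the encoder can express the corresponding eigenfunctions. In this paper, we remove the expressivity assumption and leave the objective unchanged. For any nondegenerate architecture with an affine output layer of width $k$, triCL is identifiable once the augmentation distributions of just $k$ natural samples are generic. The rest of the graph is arbitrary. The conclusion is also stronger, since the excess loss controls the squared distance to the optimal features. We determine how often this control is weak: for the worst architecture, the fraction of graphs with stability constant below $t$ is $\Theta(t\log(1/t))$. For centered features of positive importance, generic identifiability extends to the InfoNCE and sigmoid losses, with one or two encoders.

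## 1 Introduction

Contrastive learning trains an encoder to give similar features to two views of the same sample. A basic question is whether the objective determines these features. If it does not, two successful training runs may disagree, and no single coordinate has a reproducible meaning.

The spectral contrastive loss [1] is invariant under rotations of the features. Zhang, Wang and Wang [2] broke this symmetry with a diagonal importance matrix and a decorrelation penalty. Their main result (Theorem 4.5 of [2]) identifies the optimal features with the leading eigenfunctions of the augmentation graph, up to sign.

However, this argument needs a network that can represent those eigenfunctions. A network of fixed size on an exponentially large domain generally cannot. Its optimum then solves a nonconvex approximation problem with no closed form, and two things can go wrong. Different feature spaces may tie for the optimal loss. The learned importance values may also coincide, even when the eigenvalues of the graph are distinct. The second problem is not settled by the fact that a generic matrix has simple spectrum, because the optimal feature space itself moves with the graph.

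In this paper, we show that both failures are exceptional, whatever the architecture. Our contributions are as follows.

- We prove identifiability of triCL, with quadratic growth of the loss, for encoders of arbitrary capacity. Genericity is needed for only $k$ natural samples (Theorem 4.4). When the marginal distribution is prescribed, the number $k$ is optimal.
- We bound the stability constant uniformly over all architectures. It is at least inverse polynomial with high probability, and its worst-case lower tail has exact order $t\log(1/t)$ (Theorem 5.1).
- We extend generic identifiability to losses whose optimum has no spectral formula, including InfoNCE with finitely many negatives and its multi-modal form (Theorem 5.2).

## 2 Related Work

**Identifiable and Ordered Representations.** Roeder et al. [3] show, under a diversity condition, that models with equal predictive distributions have linearly related features. Nielsen et al. [4] give a quantitative version in terms of logits. These results start from agreement of the predictions, which has to be proved when the model is misspecified. Ordered eigenfunctions are recovered by triCL [2], by nested objectives [5, 6], and by whitening a dual encoder [7]. In each case the optimum is identified with exact singular functions, so the model must contain them. Klindt et al. [8] bound the recovery error by the loss in a Gaussian latent model, up to rotation.

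**Contrastive Learning with Restricted Encoders.** For a linear function class, Saunshi et al. [9] reduce the spectral loss to the factorization of a projected adjacency matrix. HaoChen and Ma [10] study the effect of the architecture on downstream error. Closest to our starting point, Wang and Gao [11] split a related diagonal-predictor loss over a rotation-closed class into a subspace problem and a basis problem. They identify the basis within the optimal span if its eigenvalues are distinct. Lemma 4.1 is the analogous statement for triCL. Our contribution is to prove that the span is unique and its eigenvalues are distinct.

**Generic Optimization Problems.** Generic uniqueness and nondegeneracy of minimizers are classical themes [12, 13, 14]. We borrow three ideas: moving a point toward its nearest neighbor [12], recovering a minimizer from the gradient of the value function [15], and estimating contact sets by the area formula [16]. The new steps concern the rank and the spectrum of the minimizer, and the sharp joint estimate in Theorem 5.1.

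## 3 Preliminary

**Augmentation Graph.** As in [1, 2], the set $\mathcal D$ of augmented samples is finite, with $N$ elements. A natural sample $\bar x\sim\mathcal P_u$ has augmentation distribution $\mathcal A(\cdot|\bar x)$, and positive pairs have distribution
$$P_{xx'}=\mathbb E_{\bar x}\,\mathcal A(x|\bar x)\mathcal A(x'|\bar x).$$
Let $d>0$ be the marginal of $P$, and put $D=\operatorname{diag}(d)$ and $\bar A=D^{-1/2}PD^{-1/2}$. The eigenvalues of $\bar A$ are $1=\sigma_1\ge\dots\ge\sigma_N\ge0$, and $u=\sqrt d$ satisfies $\bar Au=u$. We regard $A=\bar A-uu^\top$ as an operator on $H=u^\perp$.

Throughout, $\|\cdot\|$ is the Frobenius norm. We write $\Pi_V$ for the orthogonal projector onto $V$, and $X_V=\Pi_VX\Pi_V$.

**Tri-factor Contrastive Learning.** Let $2\le k\le N$. An encoder $f:\mathcal D\to\mathbb R^k$ corresponds to the matrix $F$ with rows $\sqrt{d_x}f(x)^\top$. The importance matrix is $S=\operatorname{diag}(s_1,\dots,s_k)$ with $s_1\ge\dots\ge s_k\ge0$. With $x^-$ independent of $x$, the loss of [2] is
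$$
\begin{aligned}
\mathcal L(f,S)&=-2\mathbb E_{x,x^+}f(x)^\top Sf(x^+)+\mathbb E_{x,x^-}\big(f(x)^\top Sf(x^-)\big)^2+\|\mathbb E_xf(x)f(x)^\top-I\|^2\\
&=\|\bar A-FSF^\top\|^2+\|F^\top F-I\|^2-\|\bar A\|^2 .
\end{aligned}\tag{1}
$$

**Architectures.** An encoder is *non-collapsed* if its coordinates are linearly independent. An *architecture* is any nonempty set $\mathcal F$ of encoders such that:

- **(H1)** if $f\in\mathcal F$, then $Wf+b\in\mathcal F$ for all $W\in\mathbb R^{k\times k}$ and $b\in\mathbb R^k$;
- **(H2)** the non-collapsed encoders are dense in $\mathcal F$.

Condition (H1) holds whenever the last layer is affine. Condition (H2) holds for a network with real-analytic activations as soon as one choice of weights is non-collapsed.

If decorrelation is imposed as a constraint, which is how [2] first states it, then (H2) can be dropped for any feasible class, including ReLU networks. Indeed, replace $\mathcal F$ by the affine images of its non-collapsed members. This class satisfies (H2) and has the same decorrelated encoders.

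We replace $\mathcal F$ by its closure from now on. This preserves (H1), (H2) and the infimum of the loss, and our inequalities apply in particular to the original encoders.

## 4 Exact Feature Identifiability with Arbitrary Architectures

Section 4.1 describes the optimal solutions and the obstacles to uniqueness. Section 4.2 states the main theorem. All proofs are in Appendix A.

### 4.1 Optimal Features of a Restricted Encoder

Let $\mathcal V=\{\operatorname{range}F: f\in\mathcal F\text{ is non-collapsed}\}$ be the family of available feature spaces.

**Lemma 4.1.** *The loss attains its minimum. A pair $(f,S)$ is optimal if and only if $F^\top F=I$, the space $V=\operatorname{range}F$ maximizes $\|\bar A_V\|$ over $\mathcal V$, and $FSF^\top=\bar A_V$.*

The optimum is therefore unique up to signs exactly when the best $V$ is unique and $\bar A_V$ has distinct eigenvalues on $V$. If $\mathcal F$ contains all encoders and $k<N$, this reads $\sigma_1>\dots>\sigma_k>\sigma_{k+1}$. We recover the theorem of [2], whose statement leaves out the necessary last inequality. For restricted encoders, no condition on the graph alone can take its place.

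**Proposition 4.2.** *If $k<N$, then for every augmentation graph there is an architecture with two optimal encoders that span different spaces.*

We aim for a property that also covers inexact optimization. Put
$$\operatorname{dist}^2\big((f,S),(f',S')\big)=\|S-S'\|^2+\sum_{j=1}^k\min_{\pm}\mathbb E_x\big(f_j(x)\pm f_j'(x)\big)^2 .$$

**Definition 4.3 (Stable feature identifiability).** The *stability constant* $\mu_{\mathcal F}(\bar A)$ is the supremum of the $\mu\ge0$ for which some optimal $(f^\star,S^\star)$ satisfies
$$\mathcal L(f,S)-\mathcal L(f^\star,S^\star)\ge\mu\min\{1,\operatorname{dist}^2((f,S),(f^\star,S^\star))\}$$
for all $f\in\mathcal F$ and all $S$. We call triCL *stably identifiable* if $\mu_{\mathcal F}(\bar A)>0$.

### 4.2 Identifiability from $k$ Generic Samples

**Theorem 4.4.** *Fix an architecture, the distribution $\mathcal P_u$, and $k$ natural samples $\bar x_1,\dots,\bar x_k$ with masses $p_i>0$. Fix the augmentation distributions of all other natural samples arbitrarily. Then triCL is stably identifiable, with $1=s_1^\star>\dots>s_k^\star>0$, for Lebesgue-almost every choice of the distributions $a_i=\mathcal A(\cdot|\bar x_i)$, $i\le k$.*

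*The same holds for almost every choice with any prescribed, entrywise positive mean $\bar a=\sum_ip_ia_i/\sum_ip_i$.*

The fixed part of the graph may be sparse, disconnected or of low rank, and it may have repeated eigenvalues. In particular, take any dataset and add $k$ auxiliary samples of total mass $\varepsilon$ with independent, uniformly random augmentation distributions. This changes $P$ by at most $\varepsilon$ in total variation and makes triCL stably identifiable with probability one.

In the second statement, $k$ cannot be lowered when $k<N$. Take $k-1$ free samples of total mass $w$ with uniform mean. Spread the remaining mass evenly over $N$ samples whose augmentation distributions are the $N$ point masses. Then $\bar A-(1-w)I$ is positive semidefinite of rank at most $k-1$. Hence $\sigma_k=\sigma_{k+1}$, and the unrestricted architecture is never identifiable.

Signs can be fixed as in [2]. Choose points $x_j$ with $f_j^\star(x_j)\neq0$, and flip the coordinates of each encoder so that $f_j(x_j)\ge0$. Definition 4.3 then gives the following.

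**Corollary 4.5.** *For almost every choice in Theorem 4.4, the sign-normalized optimum is unique, and every sign-normalized minimizing sequence converges to it. Any two solutions with excess loss at most $\eta<\mu_{\mathcal F}(\bar A)$ are within distance $2\sqrt{\eta/\mu_{\mathcal F}(\bar A)}$.*

## 5 Theoretical Properties of the Identified Features

Section 5.1 quantifies the stability constant. Section 5.2 treats other losses.

### 5.1 Sharp Stability over All Architectures

Fix $d$. Let $\mathcal B$ be a closed ball of radius $\rho>0$ in the affine space $\{\bar A=\bar A^\top:\bar Au=u\}$. Assume that $\gamma I\preceq A\preceq(1-\gamma)I$ on $H$ throughout $\mathcal B$, for some $\gamma>0$. A small ball around any full-rank graph with positive entries is an example. Probabilities below refer to the uniform distribution on $\mathcal B$.

**Theorem 5.1.**

*(a) There is an absolute constant $c>0$ such that, for every architecture and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
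$$\mu_{\mathcal F}(\bar A)\ge c\,\min\Big\{\gamma,\frac{\delta\rho}{N^2k^{3/2}}\Big\}^3 .$$

*(b) Let $3\le k<N$. There are $c_1,c_2,t_0>0$, depending only on $\mathcal B$ and $k$, such that for $0<t<t_0$,*
$$c_1\,t\log\frac1t\ \le\ \sup_{\mathcal F}\ \Pr\big[\mu_{\mathcal F}(\bar A)<t\big]\ \le\ c_2\,t\log\frac1t .$$

Neither bound depends on the depth, hidden width or smoothness of the network. The logarithm comes from the two failure modes acting together. An importance gap of order $g$ has probability $O(g^2)$. Instability at level $t$ then also requires a near tie between feature spaces, which costs a factor $t/g^2$. Each dyadic scale of $g$ above $\sqrt t$ can therefore contribute order $t$.

### 5.2 Extensions to Other Contrastive Learning Frameworks

**Other Losses.** Let $P$ be a distribution of positive pairs $(x,y)$ on a product of two finite sets, with fixed positive marginals $d_A,d_B$. Write $\mathbb E_0$ for expectation under the product of the marginals. For a similarity $K(x,y)$, consider the losses
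$$
\begin{aligned}
\text{spectral:}\quad&-2\mathbb E_PK+\mathbb E_0K^2,\\
\text{InfoNCE:}\quad&-\mathbb E_PK+\mathbb E_{x\sim d_A}\log\mathbb E_{y\sim d_B}e^{K(x,y)},\\
\text{InfoNCE with $\nu\ge1$ negatives:}\quad&\mathbb E_P\,\mathbb E_{y_1,\dots,y_\nu\overset{\rm iid}\sim d_B}\log\Big(1+\sum_{i=1}^\nu e^{K(x,y_i)-K(x,y)}\Big),\\
\text{sigmoid:}\quad&\mathbb E_P\log(1+e^{-K})+\mathbb E_0\log(1+e^{K}).
\end{aligned}
$$
We also allow positive combinations of these losses and their versions with $x$ and $y$ exchanged.

**One or Two Modalities.** Put $K(x,y)=f_A(x)^\top Sf_B(y)$, and add the decorrelation penalty for each encoder. In the single-modal case, $f_A=f_B$ and $P$ is symmetric. In the multi-modal case, the two encoders range independently over their classes.

Here the encoders are centered. Each class is a nonempty closed set of mean-zero encoders that is closed under $f\mapsto Wf$ and satisfies (H2). Centering removes the freedom to add a constant to $K$, which InfoNCE cannot detect.

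**Theorem 5.2.** *Fix such classes and any of these losses. For almost every $P$ with the given marginals (almost every symmetric $P$ in the single-modal case), there is an optimum with $s_1^\star>\dots>s_q^\star>0$ and $s_j^\star=0$ for $j>q$, for some $0\le q\le k$. Moreover, for some $\mu>0$, the excess loss of every solution is at least*
$$\mu\min\Big\{1,\ \|S-S^\star\|^2+\sum_{j\le q}\min_{\epsilon=\pm1}\big(\mathbb E(f_{A,j}-\epsilon f^\star_{A,j})^2+\mathbb E(f_{B,j}-\epsilon f^\star_{B,j})^2\big)\Big\}.$$

Thus the importance matrix and every feature that enters the similarity are stably identifiable.

## 6 Conclusion

The identifiability of triCL does not depend on the network being able to express the eigenfunctions of the augmentation graph. It holds for every architecture once $k$ samples are generic, and it is stable, with a sharp worst-case tail. The identified features may depend on the architecture. Our results concern solutions whose population loss is near the global minimum, and the quantitative bounds depend on $N$. We do not claim that a particular training algorithm reaches such solutions.

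## References

[1] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[2] Q. Zhang, Y. Wang, Y. Wang. Identifiable contrastive learning with automatic feature importance discovery. NeurIPS, 2023. arXiv:2310.18904.

[3] G. Roeder, L. Metz, D. P. Kingma. On linear identifiability of learned representations. ICML, 2021.

[4] B. M. G. Nielsen, E. Marconato, L. Gresele, A. Dittadi, S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438.

[5] J. J. Ryu, X. Xu, H. S. M. Erol, Y. Bu, L. Zheng, G. W. Wornell. Operator SVD with neural networks via nested low-rank approximation. ICML, 2024.

[6] B. Varıcı, C.-P. Tsai, R. Ray, N. M. Boffi, P. Ravikumar. Eigenfunction extraction for ordered representation learning. arXiv:2510.24672.

[7] Z. Zhao, S. Li. Low-interaction-rank learning: unifying multiplicative dual-encoder heads. arXiv:2608.11661.

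[8] D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379.

[9] N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. ICML, 2022.

[10] J. Z. HaoChen, T. Ma. A theoretical study of inductive biases in contrastive learning. arXiv:2211.14699.

[11] C. Wang, X. Gao. Resolving rotational ambiguity in JEPA world models with anisotropic predictors. arXiv:2612.24874.

[12] S. B. Stechkin. Approximation properties of sets in normed linear spaces. Rev. Math. Pures Appl. 8, 1963.

[13] D. Drusvyatskiy, A. S. Lewis. Generic nondegeneracy in convex optimization. Proc. Amer. Math. Soc. 139, 2011.

[14] G. Cox. Almost sure uniqueness of a global minimum without convexity. Ann. Statist. 48, 2020.

[15] W. Gangbo, R. J. McCann. The geometry of optimal transportation. Acta Math. 177, 1996.

[16] L. A. Caffarelli, X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.

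[17] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Proofs

We use three standard facts.

- **Alexandrov's theorem** [17, Theorem 14.25]. At almost every point, a convex function has a second-order Taylor expansion. At such points, every selection of its subdifferential is differentiable, with symmetric positive semidefinite derivative.
- **Area formula.** An injective map of Euclidean space that is differentiable almost everywhere, with Jacobian at least one, does not decrease volume.
- **Weyl's integration formula.** Write a symmetric matrix as $O\operatorname{diag}(x)O^\top$. Lebesgue measure is then proportional to $\prod_{i<j}|x_i-x_j|\,dx\,dO$.

### A.1 Proofs of Lemma 4.1 and Proposition 4.2

By (H1), every orthonormal basis of every $V\in\mathcal V$ comes from an encoder in $\mathcal F$. Since $\mathcal F$ is closed, $\mathcal V$ is compact. Hence
$$\mathcal M=\{M\succeq0:\operatorname{range}M\subseteq V\text{ for some }V\in\mathcal V\}$$
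is closed. By (H2) it contains every $FSF^\top$. Conversely, each $M\in\mathcal M$ equals some $FSF^\top$ with $F^\top F=I$.

By (1), the optimal pairs are therefore those with $F^\top F=I$ for which $FSF^\top$ is a nearest point of $\mathcal M$ to $\bar A$. For symmetric $M$ with range in $V$,
$$\|\bar A-M\|^2=\|\bar A\|^2-\|\bar A_V\|^2+\|\bar A_V-M\|^2. \tag{2}$$
Since $\bar A_V\succeq0$, Lemma 4.1 follows.

From now on put $r=k-1$ and $n=N-1$. Every finite nonempty family of $r$-dimensional subspaces $V\subseteq H$ defines an architecture
$$\{f:\operatorname{range}F\subseteq\mathbb Ru\oplus V\text{ for some $V$ in the family}\}. \tag{3}$$
If $1\le r<n$, the Grassmannian of such subspaces contains a circle. So the continuous real function $V\mapsto\|A_V\|$ takes the same value at two different subspaces. Using these two in (3) proves Proposition 4.2. ∎

### A.2 From Similarities to Features

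**Lemma A.1.** *Let $M^\star=F^\star S^\star F^{\star\top}$ with $F^{\star\top}F^\star=I$, rank $q$, and $s_1^\star\le R$, where $R\ge1$. Suppose that $s_1^\star,\dots,s_q^\star,0$ are separated by at least $g\in(0,1]$. If $\eta=\|FSF^\top-M^\star\|+\|F^\top F-I\|\le1/2$, then*
$$\|S-S^\star\|^2+\sum_{j\le q}\min_\pm\|F_j\pm F_j^\star\|^2\le CR^2\eta^2/g^2,$$
*where $F_j$ is the $j$-th column and $C$ is absolute. The same holds for $F_ASF_B^\top$, with both decorrelation errors included in $\eta$ and a common sign for the two $j$-th columns.*

*Proof.* Let $Q=F(F^\top F)^{-1/2}$. Then $\|F-Q\|\le\eta$. Since $F^\top F\succeq I/2$, we have $s_1\le2R+1$. Thus $\tilde M=QSQ^\top$ satisfies $\|\tilde M-M^\star\|\le CR\eta$. The Hoffman–Wielandt inequality gives $\|S-S^\star\|\le\|\tilde M-M^\star\|$.

For $j\le q$,
$$(M^\star-s_j^\star I)Q_j=(M^\star-\tilde M)Q_j+(s_j-s_j^\star)Q_j .$$
The left side has norm at least $g\sin\theta_j$, where $\theta_j$ is the angle between the lines through $Q_j$ and $F^\star_j$. Summing squares gives $g^2\sum_j\sin^2\theta_j\le4\|\tilde M-M^\star\|^2$. Finally, $\min_\pm\|Q_j\pm F_j^\star\|^2\le2\sin^2\theta_j$.

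For two encoders, apply the same argument to the symmetric matrices $\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$ and the vectors $(Q_{A,j},Q_{B,j})/\sqrt2$. ∎

Next we split off the constant feature. By (H1), if $V\in\mathcal V$, then every $k$-dimensional subspace of $V+\mathbb Ru$ lies in $\mathcal V$. So
$$\mathcal V_0=\{V\subseteq H:\mathbb Ru\oplus V\in\mathcal V\}$$
is a nonempty compact family of $r$-dimensional spaces. Let $\mathcal M_0\subset\operatorname{Sym}(H)$ be the closed set of positive semidefinite matrices whose range lies in a member of $\mathcal V_0$. It depends only on $\mathcal F$ and $d$. By (2), every nearest point of $\mathcal M_0$ to a matrix $A\succeq0$ has the form $A_V$.

We say that $M\in\mathcal M_0$ has *growth $\kappa$ at $A$* if
$$\|A-M'\|^2-\|A-M\|^2\ge\kappa\|M'-M\|^2\qquad\text{for all }M'\in\mathcal M_0. \tag{4}$$

**Lemma A.2.** *Let $0\preceq A\preceq(1-\gamma)I$ and $0<\kappa,g\le\gamma<1$. Suppose that $M$ has growth $\kappa$ at $A$, and that its $r$ largest eigenvalues and $0$ are separated by at least $g$. Then $\mu_{\mathcal F}(\bar A)\ge c\kappa g^2$ for an absolute constant $c>0$.*

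*Proof.* Put $X=(A-\kappa M)/(1-\kappa)\preceq I$. Expanding squares gives
$$\|A-M'\|^2-\|A-M\|^2-\kappa\|M'-M\|^2=(1-\kappa)\big(\|X-M'\|^2-\|X-M\|^2\big). \tag{5}$$
Thus $M$ is nearest to $X$ in $\mathcal M_0$.

Fix $V\in\mathcal V$ and put $U=V+\mathbb Ru$. Consider the best positive semidefinite approximation of $uu^\top+X$ with rank at most $k$ and range in $U$. It keeps the positive parts of the $k$ largest eigenvalues of $(uu^\top+X)_U$ on $U$. Since $X\preceq I$, the corresponding eigenvectors can be chosen to include $u$. This approximation then lies in $uu^\top+\mathcal M_0$.

Consequently, $M^\star=uu^\top+M$ is nearest to $uu^\top+X$ in all of $\mathcal M$. Identity (5), applied to $\bar A$ and $M^\star$, shows that the excess loss of any $(f,S)$ is at least
$$\kappa\|FSF^\top-M^\star\|^2+\|F^\top F-I\|^2\ge\kappa\eta^2/2,$$
with $\eta$ as in Lemma A.1. The eigenvalues of $M$ are at most $1-\gamma$, so $M^\star$ also has gaps at least $g$. If $\eta\le1/2$, apply Lemma A.1. Otherwise the excess loss is at least $\kappa/8$. ∎

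### A.3 Generic Minimizers Have Simple Spectrum

In this subsection, $\mathcal E$ is a space of all symmetric, or all rectangular, matrices of a given size. Let $\mathcal K\subseteq\mathcal E$ be nonempty and closed. In the symmetric case, assume that its elements are positive semidefinite. Assume also the following property:

**(★)** If $M\in\mathcal K$, and the row and column spaces of $E\in\mathcal E$ lie in those of $M$, then $M+tE\in\mathcal K$ for all small $|t|$.

Let $\ell(M,p)$ be smooth, with $M\in\mathcal E$ and $p$ in an open subset of Euclidean space. Suppose that $\ell\to\infty$ as $\|M\|\to\infty$, locally uniformly in $p$. Write $G_p(M)=\nabla_p\ell(M,p)$. Minimizers are taken over $M\in\mathcal K$.

**Lemma A.3.** *Suppose that the following hold for almost every $p$.*

1. *$G_p$ is injective on the set of minimizers.*
2. *At each minimizer $M$, the derivative $DG_p(M)$ is injective on a linear space $\mathcal T$ that contains all limits of $(M_i-M)/\|M_i-M\|$ with $M_i\to M$ in $\mathcal K$.*

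*Then, for almost every $p$, the minimizer $M$ is unique and its nonzero singular values are distinct. Moreover, for some $c>0$,*
$$\ell(M',p)-\ell(M,p)\ge c\min\{1,\|M'-M\|^2\}\qquad\text{for all }M'\in\mathcal K. \tag{6}$$

*Proof.* **Step 1: uniqueness and growth.** Locally in $p$, all minimizers lie in one compact set. So $v(p)=\min_M\ell(M,p)$ is locally a minimum of functions with uniformly bounded Hessians, and hence a concave function plus a quadratic. By Alexandrov's theorem, at almost every $p$ and for small $e$,
$$v(p+e)\ge v(p)+\langle\nabla v(p),e\rangle-C\|e\|^2 .$$
For $M'$ in a bounded subset of $\mathcal K$, we also have
$$v(p+e)\le\ell(M',p)+\langle G_p(M'),e\rangle+C\|e\|^2 .$$
Take $e$ to be a small fixed multiple of $\nabla v(p)-G_p(M')$. This gives
$$\ell(M',p)-v(p)\ge c\|G_p(M')-\nabla v(p)\|^2 .$$
All minimizers thus have $G_p=\nabla v(p)$, and condition 1 gives uniqueness. By condition 2 and compactness of the unit sphere, $\|G_p(M')-G_p(M)\|\ge c\|M'-M\|$ for $M'\in\mathcal K$ near $M$. Away from $M$, uniqueness and coercivity bound the excess below by a positive constant. This proves (6).

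**Step 2: nearby minimizers.** Let $M_i$ be a minimizer at $p_i\to p$. Then $M_i\to M$. For large $i$, (6) and the optimality of $M_i$ give
$$c\|M_i-M\|^2\le\ell(M_i,p)-\ell(M,p)-\ell(M_i,p_i)+\ell(M,p_i)\le C\|M_i-M\|\,\|p_i-p\| .$$
Hence $\|M_i-M\|=O(\|p_i-p\|)$.

**Step 3: simple spectrum.** For $j<l$, let $Z$ be the set of $p$ at which some minimizer has singular values
$$s_{j-1}>s_j=\dots=s_l>s_{l+1}.$$
Here $s_0=\infty$, and the list is padded with zeros. The set $Z$ is a projection of a $\sigma$-compact set, so it is measurable. It suffices to show that $Z$ is null.

Suppose not. Choose a density point $p\in Z$ at which condition 2 and Steps 1 and 2 hold. Let the columns $u_i$ of $U$ and $w_i$ of $W$, for $j\le i\le l$, be left and right singular vectors of the minimizer $M$. Put
$$E=u_jw_j^\top-u_{j+1}w_{j+1}^\top .$$
By (★), $E\in\mathcal T$. Since $DG_p(M)$ is injective on $\mathcal T$, there is an $e$ with
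$$\langle e,DG_p(M)\Delta\rangle=-\langle E,\Delta\rangle\qquad\text{for all }\Delta\in\mathcal T .$$
By density, there are $p_i=p+t_ie+o(t_i)\in Z$ with $t_i\downarrow0$. For any sequence $M_i'=M+t_i\Delta+o(t_i)$ with $\Delta\in\mathcal T$, Taylor expansion gives
$$\ell(M_i',p_i)-\ell(M,p_i)=\ell(M_i',p)-\ell(M,p)-t_i^2\langle E,\Delta\rangle+o(t_i^2). \tag{7}$$

Let $M_i$ be minimizers witnessing $p_i\in Z$. By Step 2, along a subsequence, $M_i=M+t_i\Delta+o(t_i)$ with $\Delta\in\mathcal T$. The first-order changes of the repeated singular value are the eigenvalues of the symmetric part of $U^\top\Delta W$. These singular values stay equal, so that symmetric part is a scalar matrix. Hence $\langle E,\Delta\rangle=0$, and (7) yields
$$v(p_i)-\ell(M,p_i)\ge-o(t_i^2).$$

Now use the competitor $M_i'=M+\alpha t_iE$. By (★), the derivative of $\ell(\cdot,p)$ at $M$ along $E$ vanishes. Since $\|E\|^2=2$, (7) yields
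$$v(p_i)-\ell(M,p_i)\le(C\alpha^2-2\alpha)t_i^2+o(t_i^2).$$
For small $\alpha>0$, the two bounds contradict each other. ∎

### A.4 Proof of Theorem 4.4

Identify $H$ with $\mathbb R^n$ and fix $A^\circ\succeq0$. For a matrix $B$ with $n$ columns and any number of rows, put
$$\ell(M,B)=\|M\|^2-2\langle A^\circ+B^\top B,M\rangle .$$
By (2), its minimum over $\mathcal M_0$ is
$$v(B)=-\max_{V\in\mathcal V_0}\|(A^\circ+B^\top B)_V\|^2 .$$
We first show that $r$ generic rows detect every direction of every optimal feature space, although that space depends on the rows.

**Lemma A.4.** *For almost every $B\in\mathbb R^{r\times n}$, every minimizer $M\in\mathcal M_0$ satisfies $\operatorname{rank}(BM)=r$.*

*Proof.* For any number of rows, $-v$ is convex, and $4BM$ is a subgradient whenever $M$ is a minimizer. Subgradients are monotone. Therefore, on the set of such pairs, both $B$ and $BM$ are $1$-Lipschitz functions of $B+BM$.

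Fix $q<r$, and consider the matrices $B$ that have a minimizer with $\operatorname{rank}(BM)=q$. After one of finitely many row permutations, the column space of $BM$ is the graph of some $C\in\mathbb R^{(r-q)\times q}$. Gram–Schmidt gives an orthogonal matrix $O(C)$, smooth in $C$, whose first $q$ columns span this graph. Write
$$B=O(C)\begin{pmatrix}B_1\\B_2\end{pmatrix},\qquad B_1\in\mathbb R^{q\times n}.$$
Then $B_2M=0$, and $Y=B_1M$ has rank $q$. For all $M'\in\mathcal M_0$,
$$\ell(M',B_1)\ge\ell(M',B)\ge\ell(M,B)=\ell(M,B_1).$$
So $M$ is also a minimizer for $B_1$, and $v(B_1)=v(B)$. In particular, $B_1$ and $Y$ are Lipschitz functions of $z=B_1+Y$.

After one of finitely many column permutations, $Y=(Y',Y'')$ with $Y'$ invertible. Since $B_2Y^\top=0$,
$$B_2=Z\,\big(-(Y'^{-1}Y'')^\top,\ I\big)\qquad\text{for a unique }Z\in\mathbb R^{(r-q)\times(n-q)} .$$
Thus $B$ is a locally Lipschitz function of $(C,z,Z)$. The triples that occur are a continuous image of a $\sigma$-compact set of pairs $(B,M)$, so they form a measurable set. They lie in a space of dimension
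$$q(r-q)+qn+(r-q)(n-q)=rn .$$
It suffices to show that this set of triples is null.

Fix $z$, and hence $B_1$ and $Y$. Choose $V\in\mathcal V_0$ attaining $v(B_1)$. Positive semidefinite matrices have nonnegative inner product, so
$$-v(B)\ge\|(A^\circ+B^\top B)_V\|^2\ge-v(B_1)+\|(B_2^\top B_2)_V\|^2 .$$
Therefore $B_2\Pi_V=0$. The rows of $B_2$ lie in $V^\perp\cap\ker Y$, whose dimension is at most $n-r<n-q$. So $Z$ lies in a proper linear subspace that depends only on $z$. Fubini's theorem finishes the proof. The case $q=0$ is included, with empty blocks. ∎

*Proof of Theorem 4.4.* Fix $\bar a>0$. This fixes $d$, and hence $\mathcal M_0$. With $w=\sum_ip_i$,
$$\sum_ip_ia_ia_i^\top=w\,\bar a\bar a^\top+\sum_ip_i(a_i-\bar a)(a_i-\bar a)^\top .$$
Consider the $k\times N$ matrix with rows $\sqrt{p_i}\,(a_i-\bar a)^\top D^{-1/2}$. It annihilates $u$ on the right and $(\sqrt{p_i})_i$ on the left, and these are its only linear constraints. In orthonormal bases of the two complements, it is a matrix $B\in\mathbb R^{r\times n}$.

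Entrywise positive tuples $(a_i)$ with mean $\bar a$ thus correspond affinely to an open set of matrices $B$. On this set, $A=A^\circ+B^\top B$ for a fixed $A^\circ\succeq0$.

We apply Lemma A.3 with $\mathcal K=\mathcal M_0$ and $G_B(M)=-4BM$. Take $B$ as in Lemma A.4.

- *Condition 1.* For a minimizer $M$, the row space of $BM$ is $V=\operatorname{range}M$, and $M=A_V$. So $BM$ determines $M$.
- *Condition 2.* Elements of $\mathcal M_0$ near $M$ have rank $r$, so we can take $\mathcal T=\{\Delta:\Delta_{V^\perp}=0\}$. The matrix $B$ is injective on $V$. If $\Delta\in\mathcal T$ and $B\Delta=0$, then $B\Pi_V\Delta\Pi_{V^\perp}=0$. Hence $\Delta=\Delta_V$, and then $B\Delta=0$ forces $\Delta=0$.

For almost every $B$, the minimizer therefore has $r$ distinct positive eigenvalues and satisfies (6). Since $\ell$ grows quadratically at infinity, (6) implies (4) for some $\kappa>0$. All entries of $P$ are positive, so $A\prec I$ by the Perron–Frobenius theorem. Lemma A.2 now proves the statement with prescribed mean.

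For the first statement, we check that the good positive tuples form a measurable set. For an integer $R$, consider the triples $((a_i),f^\star,S^\star)$ of norm at most $R$, with $s_1^\star=1$, that satisfy the inequality of Definition 4.3 with $\mu=1/R$. Require also that all entries of the $a_i$ and all gaps among $s_1^\star,\dots,s_k^\star,0$ are at least $1/R$. These sets are compact, and their projections exhaust the good tuples. Integrating over $\bar a$ completes the proof. ∎

### A.5 Proof of Theorem 5.1

We identify $\bar A$ with $A$, write $|\cdot|$ for volume, and put $m=\dim\operatorname{Sym}(H)\le N^2/2$.

**Part (a).** Let $t=\delta\rho/(2N^2k^{3/2})\le1/2$. With eigenvalues in decreasing order, define the convex function
$$\Theta(M)=\tfrac12\|M\|^2+\sum_{j\le r}(r+1-j)\lambda_j(M).$$
Let $M(A)$ minimize $\|A-M\|^2-2t\Theta(M)$ over $\mathcal M_0$, and let $V\in\mathcal V_0$ contain its range. For $A\in\mathcal B$, the trace inequality $\langle A_V,M\rangle\le\sum_j\lambda_j(A_V)\lambda_j(M)$ shows that
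$$\lambda_j(M(A))=\frac{\lambda_j(A_V)+t(r+1-j)}{1-t},\qquad j\le r .$$
These eigenvalues and $0$ are separated by at least $t$. So $\Theta$ is smooth near $M=M(A)$, and $\|\nabla\Theta(M)\|\le4k^{3/2}$.

Put $A'=A+t\nabla\Theta(M)$. For $M'\in\mathcal M_0$, optimality of $M$ gives
$$\|A'-M'\|^2-\|A'-M\|^2\ge2t\big(\Theta(M')-\Theta(M)-\langle\nabla\Theta(M),M'-M\rangle\big)\ge t\|M'-M\|^2 .$$
Thus $M$ has growth $t$ at $A'$. In particular, $A'$ determines $M$, so $A\mapsto A'$ is injective.

The map $M(\cdot)$ is a selection of the subdifferential of the convex function $A\mapsto\max_M\{\langle A,M\rangle-\frac12\|M\|^2+t\Theta(M)\}$. Almost everywhere, the Jacobian of $A\mapsto A'$ is therefore $\det(I+t\,\nabla^2\Theta\,DM)$. This is at least one, because a product of two positive semidefinite operators has nonnegative eigenvalues.

The ball concentric with $\mathcal B$ of radius $\rho-4tk^{3/2}$ maps into $\mathcal B$. By the area formula, its image has probability at least $(1-4tk^{3/2}/\rho)^m\ge1-\delta$. On this image, apply Lemma A.2 with $\kappa=g=\min\{t,\gamma\}$. ∎

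**Part (b), upper bound.** Constants may now depend on $\mathcal B$ and $k$, but not on $\mathcal F$. Let $\operatorname{gap}(M)=\min_{j<r}(\lambda_j(M)-\lambda_{j+1}(M))$.

Let $\Omega_g$ be the set of matrices $0\preceq A\preceq I$ that have a nearest point $M\in\mathcal M_0$ with $\lambda_r(M)\ge\gamma$ and $\operatorname{gap}(M)\le g$. Let $\Omega_g^\kappa$ be the subset where such an $M$ has growth $\kappa$. Both sets are compact.

Suppose that $M_i$ is nearest to $A_i$ for $i=1,2$. Put $E=A_2-A_1$ and $\Delta=M_2-M_1$. Then
$$2\langle E,\Delta\rangle=\big(\|A_1-M_2\|^2-\|A_1-M_1\|^2\big)+\big(\|A_2-M_1\|^2-\|A_2-M_2\|^2\big)\ge0. \tag{8}$$

*Step 1: poor growth is rare within each $\Omega_g$.* For $0<\kappa<1$, send $A\in\Omega_g$ to $(1-\kappa)A+\kappa M$, where $M$ is a nearest point as in the definition. By (5), the same $M$ has growth $\kappa$ at the image. So the image lies in $\Omega_g^\kappa$. By (8), the inverse map is Lipschitz with constant $1/(1-\kappa)$. Hence
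$$|\Omega_g^\kappa|\ge(1-\kappa)^m|\Omega_g|,\qquad|\Omega_g\setminus\Omega_g^\kappa|\le m\kappa|\Omega_g|. \tag{9}$$

*Step 2: $|\Omega_g|\le Cg^2$.* By (9), it suffices to bound $|\Omega_g^{1/2}|$. Take $A_1,A_2\in\Omega_g^{1/2}$, and let $\Pi_i$ project onto $V_i=\operatorname{range}M_i$. Equation (8) gives
$$\|\Delta\|\le2\|E\|,\qquad2\langle E,\Delta\rangle\ge\|E_{V_1}\|^2. \tag{10}$$
The first inequality uses growth $1/2$ at both points. For the second, compare $M_2$ with the competitor $(A_2)_{V_1}=M_1+E_{V_1}$ and use (2). We also have
$$\|\Pi_1-\Pi_2\|=\sqrt2\|(I-\Pi_1)\Pi_2\|\le\sqrt2\|(I-\Pi_1)M_2\|/\gamma\le C\|E\| .$$

Cover the Grassmannian by finitely many sets $\{\|\Pi-\Pi_0\|\le\alpha\}$, with $\alpha$ a small constant. Fix one of them, write $\Pi_0=Q_0Q_0^\top$ with $Q_0$ orthonormal, and consider the $A\in\Omega_g^{1/2}$ whose optimal subspace lies in it. Slice this set by translates of $\{E:E=\Pi_0E\Pi_0\}$. For two points in one slice, $\|E_{V_1}\|\ge(1-2\alpha)\|E\|$. So (10) gives
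$$\|Q_0^\top\Delta Q_0\|\ge\|E\|/4 .$$

Define
$$J_i=(Q_0^\top\Pi_iQ_0)^{1/2},\qquad Q_i=\Pi_iQ_0J_i^{-1},\qquad X_i=Q_i^\top M_iQ_i .$$
Then $Q_i$ is an orthonormal basis of $V_i$, and $Q_0^\top M_iQ_0=J_iX_iJ_i$. The identity $J_i^2=I-Q_0^\top(\Pi_i-\Pi_0)^2Q_0$ gives $\|J_1-J_2\|\le C\alpha\|E\|$. Therefore
$$\|E\|/4\le\|X_2-X_1\|+C\alpha\|E\| .$$
For small $\alpha$, this says $\|E\|\le8\|X_2-X_1\|$. The slice is thus a Lipschitz image of a subset of
$$\{X\in\operatorname{Sym}(r):0\preceq X\preceq I,\ \operatorname{gap}(X)\le g\}.$$
By Weyl's formula, this set has volume $O(g^2)$. Integrating over the slices and summing over the cover proves Step 2.

*Step 3: summing over scales.* Every nearest point $M$ to $A\in\mathcal B$ has $\lambda_r(M)\ge\gamma$. Suppose that $\operatorname{gap}(M)\in(g/2,g]$ for a dyadic $g\le1$. Put $\kappa_g=C_0t/g^2$ with $C_0$ large. If $\kappa_g<1$ and $A\in\Omega_g^{\kappa_g}$, then $M$ is unique, and Lemma A.2 gives $\mu_{\mathcal F}(\bar A)\ge t$. By (9) and Step 2,
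$$|\{A\in\mathcal B:\mu_{\mathcal F}(\bar A)<t\}|\le|\Omega_{\sqrt{C_0t}}|+\sum_{\substack{g\text{ dyadic}\\ \sqrt{C_0t}<g\le1}}m\kappa_g|\Omega_g|\le Ct\log\frac1t .\qquad∎$$

**Part (b), lower bound.** We use a fine grid on a curve of subspaces along which two importance values nearly coincide.

*Step 1: the curve.* Choose an interior point $A_*$ of $\mathcal B$ with simple spectrum. Since $n\ge r+1\ge3$, it has orthonormal eigenvectors $e_1,\dots,e_{r+1}$ with eigenvalues $\lambda_1>\dots>\lambda_{r+1}>0$. Put
$$v_\theta=\cos\theta\,e_1+\sin\theta\,e_3,\qquad w_\theta=\partial_\theta v_\theta .$$
Choose $\theta_0\in(0,\pi/2)$ with $v_{\theta_0}^\top A_*v_{\theta_0}=\lambda_2$. Then $b=v_{\theta_0}^\top A_*w_{\theta_0}<0$. With $\theta=\theta_0+\beta y^2$, define
$$Q_y=\big(v_\theta,\ \cos y\,e_2+\sin y\,w_\theta,\ e_4,\dots,e_{r+1}\big),$$
$$X(y,A)=Q_y^\top AQ_y,\qquad\varphi(y,A)=\|X(y,A)\|^2 .$$

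At $(0,A_*)$ we have $X=X_*:=\operatorname{diag}(\lambda_2,\lambda_2,\lambda_4,\dots,\lambda_{r+1})$. The only nonzero entries of $\partial_yX$ there are the $(1,2)$ and $(2,1)$ entries, which equal $b$. Hence $\partial_y\varphi=0$. Also, $\partial_y^2\varphi$ equals $8\beta\lambda_2b$ plus a term independent of $\beta$.

Fix $\beta$ so large that $\partial_y^2\varphi<0$. For $A$ near $A_*$, the function $\varphi(\cdot,A)$ is then strictly concave on a fixed interval $[-y_0,y_0]$. Its maximizer $y(A)$ is smooth, with $y(A_*)=0$.

*Step 2: the map $A\mapsto(y(A),X(y(A),A))$ is a submersion at $A_*$.* The direction $E_*=e_2w_{\theta_0}^\top+w_{\theta_0}e_2^\top$ leaves $X(0,A)$ unchanged and changes $\partial_y\varphi$ at rate $4\lambda_2$. So it changes $y(A)$ at a nonzero rate. Given $Z\in\operatorname{Sym}(r)$, add to $Q_0ZQ_0^\top$ the multiple of $E_*$ that makes the derivative of $y(A)$ vanish. The derivative of the map in this direction is $(0,Z)$. This proves surjectivity.

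Consequently, the image of Lebesgue measure on any small neighborhood of $A_*$ dominates a positive multiple of Lebesgue measure near $(0,X_*)$.

*Step 3: the unstable graphs.* Use the architecture (3) with the subspaces $\operatorname{range}Q_y$ for $y\in t\mathbb Z\cap[-y_0,y_0]$. Fix a small neighborhood of $A_*$, then a small $\varepsilon$, and then small $\delta$ and $g_0$. All of these are independent of $t$. For dyadic $g\in[\sqrt t,g_0]$, consider the $A$ in this neighborhood such that:

- $X(y(A),A)=O\operatorname{diag}(x)O^\top$ with $O$ orthogonal, $\|O-I\|\le\varepsilon$, $\|\operatorname{diag}(x)-X_*\|\le\varepsilon$, and $x_1-x_2\in[g,2g)$;
- $y(A)$ is within $\delta t^2/g^2$ of the midpoint of two consecutive grid points $y_1$ and $y_2=y_1+t$.

By Step 2 and Weyl's formula, this set has volume at least $cg^2\cdot\delta t/g^2=c\delta t$. The sets for different $g$ are disjoint, so their union has volume at least $c't\log(1/t)$. It remains to show that $\mu_{\mathcal F}<t$ on them.

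Lemma 4.1 associates a solution with each grid point: take $u$ and an ordered eigenbasis of the compression of $A$. By concavity, the solution at $y_1$ or at $y_2$ is optimal. Taylor expansion at the midpoint bounds the excess loss of the other by
$$|\varphi(y_1,A)-\varphi(y_2,A)|\le C(\delta t^3/g^2+t^3).$$

The matrices $X_i=X(y_i,A)$ are within $Ct$ of $X(y(A),A)$, and $t/g\le\sqrt t$. So, for small $t$, their eigenvalues keep the same order. Let $q$ be a unit eigenvector of $X_1$ for the eigenvalue near $x_1$. Let $q'$ be a unit eigenvector of $X_2$ for the eigenvalue near $x_2$. Up to sign, they are within $2\varepsilon$ of the first and second coordinate vectors. Since $(X_2-X_1)/t$ is close to $\partial_yX(0,A_*)$,
$$3g\,|\langle q,q'\rangle|\ge|q^\top(X_2-X_1)q'|\ge t|b|/2 .$$
For $g_0$ small, it follows that
$$|\langle Q_{y_1}q,Q_{y_2}q'\rangle|\ge t|b|/(6g)-Ct\ge ct/g .$$

These two vectors are features with different indices in the two solutions. Each solution has orthonormal features, so the solutions are at distance at least $ct/g$. Therefore
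$$\mu_{\mathcal F}(\bar A)\le\frac{C(\delta t^3/g^2+t^3)}{(ct/g)^2}\le C'(\delta+g_0^2)\,t<t$$
when $\delta$ and $g_0$ are small. ∎

### A.6 Proof of Theorem 5.2

Put $D_A=\operatorname{diag}(d_A)$ and $D_B=\operatorname{diag}(d_B)$. Let $\mathcal E$ be the space of matrices that annihilate $\sqrt{d_A}$ on the left and $\sqrt{d_B}$ on the right, restricted to symmetric matrices in the single-modal case. Write
$$M=D_A^{1/2}KD_B^{1/2}=F_ASF_B^\top,\qquad P=d_Ad_B^\top+D_A^{1/2}\,p\,D_B^{1/2}.$$
Entrywise positive $P$ correspond to an open set of $p\in\mathcal E$. As in Appendix A.1, the attainable $M$ form a closed set $\mathcal K\subseteq\mathcal E$ with property (★). By the singular value decomposition, each of them is attained with zero penalty.

Each loss is smooth in $(M,p)$ and coercive in $M$, locally uniformly over positive $P$. This is immediate for the spectral and sigmoid losses. Both InfoNCE losses are at least
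$$c\max_{x,y,y'}\big(K(x,y')-K(x,y)\big)-C,$$
which controls $K$ because its rows have mean zero.

Each loss also has the form $-\mathbb E_P\,\Gamma(K)(x,y)+\Psi(K)$, where $\Gamma$ and $\Psi$ depend on $P$ only through its marginals. For $\Delta=D_A^{1/2}hD_B^{1/2}\in\mathcal E$,
$$-\langle\Delta,DG_p(M)\Delta\rangle=\mathbb E_0\big[h\cdot D\Gamma(K)h\big]. \tag{11}$$
We claim that (11) is positive whenever $h\ne0$. This is clear for $\Gamma(K)=2K$, for $\Gamma(K)=K$, and for $\Gamma(K)=-\log(1+e^{-K})$.

For InfoNCE with $\nu$ negatives, fix $x$ and draw $y_0,\dots,y_\nu$ independently from $d_B$. Put $h_i=h(x,y_i)$. These variables have mean zero and a common variance $\tau^2$. Let $\bar h$ be their average, and let $\pi_i\in(0,1)$ be the softmax weights of the scores $K(x,y_i)$. By exchangeability, the contribution of $x$ to (11) is $d_A(x)$ times
$$\tau^2-\mathbb E\Big[h_0\sum_{i=0}^\nu\pi_ih_i\Big]=\tau^2-\mathbb E\Big[\bar h\sum_{i=0}^\nu\pi_ih_i\Big].$$
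If $\tau>0$, the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\Big[\bar h\sum_i\pi_ih_i\Big]\le\Big(\frac{\tau^2}{\nu+1}\Big)^{1/2}\Big(\mathbb E\sum_i\pi_ih_i^2\Big)^{1/2}<\Big(\frac{\tau^2}{\nu+1}\Big)^{1/2}\big((\nu+1)\tau^2\big)^{1/2}=\tau^2 .$$
This proves the claim. It is preserved by positive combinations and by exchanging $x$ and $y$.

Thus $DG_p(M)$ is injective on $\mathcal E$. Integrating (11) along a segment shows that $G_p$ itself is injective. Lemma A.3 applies with $\mathcal T=\mathcal E$. For almost every $P$, it gives a unique optimal $M^\star$ with distinct nonzero singular values, together with (6).

After adding the penalties, the excess loss is at least $c\min\{1,\eta^2\}$, with $\eta$ as in Lemma A.1. That lemma gives the stated bound. ∎
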